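\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ReLU}{\mathrm{ReLU}}
\newcommand{\VC}{\mathrm{VCDim}}
\newcommand{\PD}{\mathrm{PDim}}
\newcommand{\st}{\mathrm{st}}

\title{Expressive Power of Deep $\ReLU^k$ Networks:\\ Nearly Quadratic Dependence on Depth\\ in a Polylogarithmic Range}
\author{Claude}
\date{Autonomous unpublished manuscript}

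\begin{document}
\maketitle

\begin{abstract}
Networks with activation $\ReLU^k$, $k\ge2$, are used when derivatives must be approximated, but the dependence of their capacity on depth is poorly understood. With $S$ nonzero parameters and depth $L$, their VC dimension is $O(SL^2+SL\log S)$ by a 1998 result of Bartlett, Maiorov and Meir, while the standard lower bound is $\Omega(SL\log(S/L))$. We prove that the quadratic term is necessary up to a factor $\log L$. For fixed $k\ge2$, unrestricted real weights, and $C\log S\le L\le(\log S)^2/\log\log S$, the VC dimension is $\Omega(SL^2/\log L)$. For larger depths, up to $S^{1/4}$, it is $\Omega(SL(\log S/\log\log S)^2)$. The same bounds hold for the classes of derivatives of order less than $k$. This capacity can be used for approximation. In the first range of depths, one network approximates a function in the Sobolev space $\W_p^n$ of a compact smooth $d$-dimensional manifold with error $O((SL^2/\log L)^{-(n-s)/d})$ in $\W_p^s$, simultaneously for all integers $0\le s<n$. We prove a worst-case lower bound of order $(SL^2)^{-(n-s)/d}$ in that range, for every $1\le p\le\infty$. The construction evaluates Riemann theta functions over a ring of truncated power series, and reads up to order $(\log S/\log\log S)^2$ bits per layer where classical bit extraction reads $\log S$. It uses very large weights.
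\end{abstract}

\section{Introduction}
Neural networks now serve as trial functions for partial differential equations, on flat and on curved domains. A solver of this kind differentiates the network, so the activation needs some smoothness, and the simplest choice is $\ReLU^k(u)=\max\{u,0\}^k$ with $k\ge2$. Its analysis rests on two quantities: the error with which a network approximates a function together with its derivatives, and the Vapnik--Chervonenkis (VC) dimension of the class. Both are governed by the number of bits that a network with $S$ parameters and depth $L$ can store and retrieve.

For the $\ReLU$ activation this number is essentially known. Bartlett, Harvey, Liaw and Mehrabian~\cite{BHLM} showed that the VC dimension has order $SL\log S$ when $L\le S^{0.99}$. Their lower bound uses bit extraction~\cite{BMM}: each weight stores a word, and each layer reads about $\log S$ bits of it. The same mechanism gives the best approximation rates for smooth functions~\cite{Yar18,LSYZ,SYZ,Siegel}, including the recent sharp result of Nagler~\cite{Nagler}. It has been extended to first derivatives~\cite{YYX} and to sets of low intrinsic dimension~\cite{NL}.

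Activations of higher degree are much less understood. The output is now a piecewise polynomial whose degree is exponential in $L$, and the upper bound of Bartlett, Maiorov and Meir~\cite{BMM} is
\begin{equation}\label{eq:BMM}
O(SL^2+SL\log S).
\end{equation}
The best lower bound that we know in the literature is $\Omega(SL\log(S/L))$, which is already attained by $\ReLU$ networks. The gap is left open in~\cite{BHLM}. Reaching $SL^2$ by bit extraction would require a layer to read about $L$ bits of a word. When $L\gg\log S$, this means distinguishing far more alternatives than the network has neurons.

The question matters for simultaneous approximation on manifolds. Following results for function values on manifolds~\cite{Chen,SH} and for derivatives on cubes~\cite{Belomestny}, Zhou and Shi~\cite{ZS} proved that constant-depth networks with a power of $\ReLU$ as activation approximate $\W_p^n(\M^d)$ in $\W_p^s(\M^d)$ at the rate $S^{-(n-s)/d}$, the power being $n-1$. They also state that the derivative classes have VC dimension $O(SL\log S)$ at every depth, and deduce the lower bound $(SL\log S)^{-(n-s)/d}$ for $p=\infty$. Their counting argument yields~\eqref{eq:BMM}, which is equivalent at constant depth. The stated bound would mean that multiplication adds nothing to the capacity of a deep network.

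In this work we show that the quadratic term in~\eqref{eq:BMM} reflects real capacity. For every fixed $k\ge2$, and with no bound on the magnitude of the weights,
\[
\frac{SL^2}{\log L}\ \lesssim\ \VC\ \lesssim\ SL^2
\qquad\text{whenever}\quad C\log S\le L\le\frac{(\log S)^2}{\log\log S}.
\]
In particular, the exponent $2$ in~\eqref{eq:BMM} cannot be lowered. At larger depths, up to $S^{1/4}$, our lower bound exceeds the $\ReLU$ value by a factor of order $\log S/(\log\log S)^2$, but no longer matches~\eqref{eq:BMM}. In both ranges we convert the capacity, with no further loss, into simultaneous approximation rates on compact manifolds. We also prove approximation lower bounds for all $1\le p\le\infty$; the case $p<\infty$ is posed as an open problem in~\cite{ZS}.

Our decoder reads many bits at once by locating the largest term of a sum $\sum_jq^{j^2}x^j$ with very many terms. Such sums are standard test cases for the $\tau$-conjectures~\cite{KPTT}. Frijio~\cite{Frijio} recently wrote the sum with $2^N$ terms as a sum of products of sparse polynomials of size $\exp(O(N/(\log N)^{1/4}))$. That is the closest algebraic result we know. We need to save a power of $N$ in the exponent, and our method is different. Its ingredients are classical: Riemann's quartic theta relation~\cite{Mumford}; evaluation of theta functions by duplication~\cite{Labrande,EK}; recursions on sums of points, as for elliptic nets~\cite{Stange}; and Behrend's device of controlling a vector of digits by its Euclidean norm~\cite{Behrend}. What we add is their combination over a truncated power series ring, and a recursion without divisions that makes the circuit shallow. All the identities we use are proved below.

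Section~\ref{sec:prelim} fixes the function spaces and network classes. Section~\ref{sec:main} states the results, and Section~\ref{sec:disc} discusses their limits. The proofs are in Section~\ref{sec:proofs}, with notation and auxiliary lemmas in the Appendix.

\section{Preliminaries}\label{sec:prelim}
\subsection{Sobolev Functions on Manifolds}\label{sec:sobolev}
Let $\M=\M^d\subset\R^D$ be a compact smooth submanifold without boundary, of dimension $d\ge1$. Choose finitely many points $m_i\in\M$ and radii $\delta_i>0$ with two properties. The open balls $B(m_i,\delta_i)$ of $\R^D$ cover $\M$. The orthogonal projection $\psi_i:\R^D\to T_{m_i}\M\cong\R^d$ maps $\M\cap B(m_i,3\delta_i)$ diffeomorphically onto an open set. Let $\{\rho_i\}$ be a smooth partition of unity on $\M$ with $\operatorname{supp}\rho_i\subset B(m_i,\delta_i)$. For an integer $s\ge0$ and $1\le p\le\infty$, put
\[
\|f\|_{\W_p^s(\M)}=\sum_i\|(\rho_if)\circ\psi_i^{-1}\|_{W_p^s(\R^d)},
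\]
where the local functions are extended by zero. Other choices of atlas give equivalent norms. The norm is $+\infty$ for functions outside the space.

\subsection{Mathematical Definition of Neural Networks}
Write $\sigma_k(u)=\max\{u,0\}^k$. A network of depth $\ell$ is a function
\[
g=A_\ell\circ\sigma_k\circ A_{\ell-1}\circ\cdots\circ\sigma_k\circ A_0:\R^D\to\R,
\]
where the $A_i$ are affine and $\sigma_k$ acts coordinatewise. Let $\F_k(L,S)$ be the class of networks of depth at most $L$ with at most $S$ nonzero weights and biases. Neither the width nor the magnitude of the parameters is restricted, as in the complexity and lower-bound theorems of~\cite{ZS}. These functions are of class $C^{k-1}$. For $|\alpha|\le k-1$ we put $\partial^\alpha\F_k(L,S)=\{\partial^\alpha g:g\in\F_k(L,S)\}$.

\begin{definition}
The pseudo-dimension $\PD(\mathcal H)$ of a class of real functions is the largest $N$ for which there are points $x_i$ and thresholds $y_i$, $1\le i\le N$, such that $(\one\{h(x_i)>y_i\})_{i\le N}$ takes all $2^N$ values as $h$ ranges over $\mathcal H$. The VC dimension $\VC(\mathcal H)$ is defined in the same way with all $y_i=0$.
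\end{definition}

\section{Main Results}\label{sec:main}
Logarithms are to base $2$. The number of bits that our networks store per parameter is of order
\begin{equation}\label{eq:kappa}
\kappa=\kappa(L,S)=\frac{L\Lambda}{\log\Lambda},\qquad \Lambda=\min\{L,L_*\},\qquad L_*=\frac{(\log S)^2}{\log\log S}.
\end{equation}
Thus $\kappa=L^2/\log L$ for $L\le L_*$, and $\kappa\asymp L(\log S/\log\log S)^2$ for $L\ge L_*$.

\medskip\noindent\textbf{Capacity.} The first theorem is the central result.

\begin{theorem}\label{thm:vc}
Fix integers $k\ge2$ and $D\ge1$. There is a constant $C_0$ such that the following statements hold for all $S\ge2$ and $|\alpha|\le k-1$, including $\alpha=0$.
\begin{enumerate}[(i)]
\item If $C_0\log S\le L\le S^{1/4}$, then
$\VC(\partial^\alpha\F_k(L,S))\gtrsim S\,\kappa(L,S)$.
This bound is attained by a single architecture, that is, with a fixed set of at most $S$ parameters allowed to be nonzero.
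\item For every $L\ge1$, we have $\PD(\partial^\alpha\F_k(L,S))\lesssim SL(L+\log S)$.
\end{enumerate}
The constants depend only on $k$ and $D$.
\end{theorem}

\begin{remark}
Part (ii) is the argument of~\cite{BMM,BHLM}, applied to derivatives. The new content is part (i). Taking $L=\lfloor L_*\rfloor$ shows that no upper bound $O(SL^{2-\varepsilon}+SL\log S)$ with $\varepsilon>0$ is valid. For $\alpha=0$, part (i) extends to every fixed piecewise polynomial activation that has a genuine breakpoint and a piece of degree at least two; see Lemma~\ref{lem:general}.
\end{remark}

\noindent\textbf{Upper bound.} All of this capacity is available for simultaneous approximation. The power $k$ need not be related to the smoothness of the target.

\begin{theorem}\label{thm:upper}
Fix integers $k\ge2$ and $n\ge1$, and let $1\le p\le\infty$. There is a constant $C_0$ such that, if $S\ge2$ and $C_0\log S\le L\le S^{1/4}$, then for every $f\in\W_p^n(\M^d)$ there is $g\in\F_k(L,S)$ with
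\[
\|f-g\|_{\W_p^s(\M^d)}\lesssim\bigl(S\,\kappa(L,S)\bigr)^{-\frac{n-s}{d}}\,\|f\|_{\W_p^n(\M^d)}
\qquad\text{for all }s\in\{0,\dots,n-1\}.
\]
The constants depend only on $k,n,p$ and $\M$.
\end{theorem}

\noindent\textbf{Lower bound.} The converse holds at every depth, with the strongest norm on the target and the weakest norm on the error.

\begin{theorem}\label{thm:lower}
Fix integers $k\ge2$ and $0\le s<n$. For all $L\ge1$ and $S\ge2$ there is a function $f$ with $\|f\|_{\W_\infty^n(\M^d)}\le1$ such that
\[
\inf_{g\in\F_k(L,S)}\|f-g\|_{\W_1^s(\M^d)}\gtrsim\bigl(SL(L+\log S)\bigr)^{-\frac{n-s}{d}}.
\]
The constant depends only on $k,n$ and $\M$.
\end{theorem}

Since $\M$ is compact, Theorems~\ref{thm:upper} and~\ref{thm:lower} combine as follows.

\begin{corollary}\label{cor:rate}
Let $k\ge2$, $0\le s<n$ and $1\le p\le\infty$. If $S$ is large and $C_0\log S\le L\le L_*$, then
\[
(SL^2)^{-\frac{n-s}{d}}\lesssim\sup_{\|f\|_{\W_p^n(\M)}\le1}\ \inf_{g\in\F_k(L,S)}\|f-g\|_{\W_p^s(\M)}\lesssim\Bigl(\frac{SL^2}{\log L}\Bigr)^{-\frac{n-s}{d}}.
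\]
\end{corollary}

\begin{remark}
We have $\kappa/(L\log S)\to\infty$ as $L/(\log S\log\log S)\to\infty$. Hence Theorems~3 and~4 of~\cite{ZS}, which assert the capacity bound $SL\log S$ and the corresponding approximation lower bound, do not hold at arbitrary depth. Their proof absorbs the logarithm of the degree, which is of order $L$, into $\log S$. Theorems~\ref{thm:vc}(ii) and~\ref{thm:lower} confirm these bounds for $L=O(\log S)$, so the constant-depth conclusions of~\cite{ZS} are unaffected.
\end{remark}

\section{Discussion}\label{sec:disc}
For $L\le L_*$, the results determine the capacity of $\ReLU^k$ networks up to a factor $\log L=O(\log\log S)$, provided $L\ge C_0\log S$. They show that, at such depths, multiplications and sign tests together can be much more powerful than piecewise linear units.

We have not closed the gap at all depths. The threshold $L_*$ comes from a trade-off of Behrend type: $r$ digits in base $B$ carry $r\log B$ bits, while the width of our circuit is exponential in $r\log\log S+\log B$. We do not know whether the capacity remains nearly quadratic in $L$ when $L$ is a power of $S$, nor whether the factor $\log L$ can be removed.

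The construction also relies on exact arithmetic and on weights that are doubly exponential in $\kappa$. It shows what can be proved from the size and depth of an architecture alone. It does not give better approximation rates for the bounded-weight class emphasized in~\cite{ZS}, and it says nothing about training.

\section{Proof of Main Results}\label{sec:proofs}
\subsection{Capacity}

\textbf{Proof sketch of Theorem~\ref{thm:vc}(i).} A long word is stored in one weight $x=e^\zeta$ and read in stages. In each stage we subtract the part of $\zeta$ already known, evaluate a Gaussian lattice sum at the remainder, and identify its largest term. This reveals $r$ digits of $b$ bits each. Evaluating the sum afresh would take depth of order $rb$, and nothing would be gained.

Instead we use the fact that the argument is a sum of $\zeta$ and of many small pieces, one for each known digit, and that each piece has only $2^b$ possible values. Theta functions at sums of at most two of these summands can be tabulated in advance, for all stages in parallel. Riemann's relation then gives the value at the full sum in depth logarithmic in the number of summands. It involves denominators, which we remove by carrying a dual vector through the recursion. A formal variable $t$, recording the squared norm of the lattice point, makes all sums finite while preserving the identities. With $rb\asymp L\le L_*$, each stage reads order $L$ bits in depth $O(\log L)$.

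\subsubsection{Circuits}
A \emph{circuit} has inputs in layer $0$ and gates in layers $1,\dots,\ell$. A gate computes $A\cdot A'$ or $\sigma_k(A)$, where $A,A'$ are affine forms in the values of the preceding layer. The outputs are affine forms in the last layer. The \emph{width} bounds the number of nodes in each layer and the number of outputs. The \emph{size} is the number of gates plus the number of coefficients allowed to be nonzero. Width $w$ and depth $\ell\ge1$ give size $O(\ell w^2)$. A value is carried to the next layer by the gate $A\cdot1$, so circuits can be composed or run in parallel.

\begin{lemma}\label{lem:sim}
A circuit of depth $\ell$ and size $S$ is computed exactly by a $\ReLU^k$ architecture of depth $\ell$ with $O(S)$ parameters.
\end{lemma}
\begin{proof}
We have $u^k=\sigma_k(u)+(-1)^k\sigma_k(-u)$, and the polynomials $(u+i)^k$, $0\le i\le k$, span all polynomials of degree at most $k$. Since $k\ge2$ and $4AA'=(A+A')^2-(A-A')^2$, every gate is a linear combination of $O(1)$ neurons in one layer. Each coefficient of the circuit becomes $O(1)$ parameters.
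\end{proof}

For an integer $\varrho\ge k$, the spline
\[
\st_\varrho(u)=\frac1{\varrho!}\sum_{i=0}^\varrho(-1)^i\binom\varrho i\sigma_\varrho(u-i)
\]
equals $0$ for $u\le0$ and $1$ for $u\ge\varrho$. It has a circuit of constant size, because $\sigma_\varrho(u)=u^{\varrho-k}\sigma_k(u)$. In particular, $\st_k(kA/\delta)=\one\{A>0\}$ whenever $|A|\ge\delta$. We call this one-layer operation a \emph{comparison with margin} $\delta$.

\subsubsection{Theta Functions over a Truncated Power Series Ring}
Fix positive integers $r,m,Y$ and a real quadratic form $Q$ on $\R^r$. For $a\subset\Z^r$ and $z\in\R^r$, define
\begin{equation}\label{eq:theta}
\theta_a(z)=\sum_{j\in a}t^{|j|^2}\,e^{-Q(j)+\langle j,z\rangle}\in\R[[t]].
\end{equation}
Each coefficient is a finite sum. If $0\in a$, the constant term is $1$. Unless stated otherwise, we work in $R=\R[t]/(t^{m+1})$. A circuit represents an element of $R$ by its coefficients. A product in $R$ takes one layer of $O(m^2)$ gates, and multiplication by a constant of $R$ is a linear map.

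For $0\le\ell\le2Y$, let $I_\ell$ be the set of cosets of $2^{2Y+\ell}\Z^r$ in $2^{2Y-\ell}\Z^r$. Thus $|I_\ell|=4^{\ell r}$, and $I_0$ consists of the single lattice $\lambda\Z^r$, where $\lambda=2^{2Y}$. Put
\[
V_\ell(z)=(\theta_a(z))_{a\in I_\ell},\qquad\theta(z)=\theta_{\lambda\Z^r}(z).
\]
A \emph{dual vector of level $\ell$ at $z$} is any $C\in R^{I_\ell}$ with $\sum_aC_a\theta_a(z)=1$. For example, $1/\theta(z)$ is a dual vector of level $0$.

Every member of $I_\ell$ is a disjoint union of members of $I_{\ell+1}$. Hence $V_\ell(z)$ is a fixed linear function of $V_{\ell'}(z)$ whenever $\ell\le\ell'$. Likewise, a dual vector of level $\ell$ gives one of level $\ell'$, by repeating its entries and inserting zeros.

\begin{definition}
For $0\le y\le Y$, a \emph{record of height $y$ at $z$} consists of $V_{2Y-y}(z)$ and a dual vector of level $y$ at $z$.
\end{definition}

Let $H$ act on quadruples of vectors of $\R^r$ by
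\[
(Hz)_i=\tfrac12(z_0+z_1+z_2+z_3)-z_i,\qquad 0\le i\le3.
\]
Its $4\times4$ matrix is symmetric, has entries $\pm\frac12$, and satisfies $H^2=I$. It is therefore orthogonal. The next lemma is a form of Riemann's relation.

\begin{lemma}\label{lem:riemann}
Let $0\le\ell<2Y$. For every $a=(a_0,\dots,a_3)\in I_\ell^4$ there is a set $\mathcal R(a)\subset I_{\ell+1}^4$ such that, for all $z_0,\dots,z_3\in\R^r$,
\[
\prod_{i=0}^3\theta_{a_i}(z_i)=\sum_{c\in\mathcal R(a)}\ \prod_{i=0}^3\theta_{c_i}\bigl((Hz)_i\bigr).
\]
\end{lemma}
\begin{proof}
The set $X=H(a_0\times\dots\times a_3)$ lies in $(2^{2Y-\ell-1}\Z^r)^4$. It is invariant under translation by $(2^{2Y+\ell+1}\Z^r)^4$, because $H=H^{-1}$ maps this lattice into $(2^{2Y+\ell}\Z^r)^4$. So $X$ is a disjoint union of sets $c_0\times\dots\times c_3$ with $c\in I_{\ell+1}^4$. Let $\mathcal R(a)$ be the set of these $c$. Expand the left-hand side as a sum over $(j_0,\dots,j_3)$. By orthogonality, the quantities $\sum_i|j_i|^2$, $\sum_iQ(j_i)$ and $\sum_i\langle j_i,z_i\rangle$ are unchanged when $(j,z)$ is replaced by $(Hj,Hz)$. This substitution gives the right-hand side.
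\end{proof}

\begin{lemma}[One step without division]\label{lem:step}
Let $1\le y\le Y$. There is a circuit of depth $O(1)$ and width $2^{O(rY)}m^2$ with the following property. If $u=u_1+u_2+u_3$, then from records of height $y-1$ at the six points $u_i$ and $u-u_i$ it computes a record of height $y$ at $u$.
\end{lemma}
\begin{proof}
The map $H$ exchanges $(u,u_1,u_2,u_3)$ and $(0,u-u_1,u-u_2,u-u_3)$. We apply Lemma~\ref{lem:riemann} once in each direction.

First let $\ell=2Y-y$. Since $\ell\ge y-1$, the records provide dual vectors $C^i$ of level $\ell$ at $u_i$, for $i=1,2,3$. For $a_0\in I_\ell$,
\begin{align}
\theta_{a_0}(u)&=\sum_{a_1,a_2,a_3\in I_\ell}\theta_{a_0}(u)\prod_{i=1}^3C^i_{a_i}\theta_{a_i}(u_i)\notag\\
&=\sum_{a_1,a_2,a_3\in I_\ell}\ \sum_{c\in\mathcal R(a)}\theta_{c_0}(0)\prod_{i=1}^3C^i_{a_i}\theta_{c_i}(u-u_i).\label{eq:forward}
\end{align}
Here $\theta_{c_0}(0)$ is a constant. The other theta values have level $\ell+1=2Y-(y-1)$ and belong to the given records. This computes $V_{2Y-y}(u)$.

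Next let $\widetilde C^i$ be the given dual vector of level $y-1$ at $u-u_i$, and fix a constant dual vector $\widetilde C^0$ of level $y-1$ at $0$. Then
\begin{align*}
1&=\sum_{a\in I_{y-1}^4}\widetilde C^0_{a_0}\theta_{a_0}(0)\prod_{i=1}^3\widetilde C^i_{a_i}\theta_{a_i}(u-u_i)\\
&=\sum_{a\in I_{y-1}^4}\ \sum_{c\in\mathcal R(a)}\theta_{c_0}(u)\,\widetilde C^0_{a_0}\prod_{i=1}^3\widetilde C^i_{a_i}\theta_{c_i}(u_i).
\end{align*}
Consequently
\begin{equation}\label{eq:backward}
C_e=\sum_{a\in I_{y-1}^4}\ \sum_{c\in\mathcal R(a):\,c_0=e}\widetilde C^0_{a_0}\prod_{i=1}^3\widetilde C^i_{a_i}\theta_{c_i}(u_i),\qquad e\in I_y,
\end{equation}
is a dual vector of level $y$ at $u$. The values $V_y(u_i)$ are available because $y\le2Y-(y-1)$.

Together, \eqref{eq:forward} and~\eqref{eq:backward} contain $2^{O(rY)}$ products, each with six nonconstant factors in $R$. They can be evaluated in three layers.
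\end{proof}

\begin{lemma}[Long sums]\label{lem:sum}
Let $K\le(3/2)^Y$. There is a circuit of depth $O(Y)$ and width $2^{O(rY)}m^2$ that computes $\theta(w_1+\dots+w_K)$ from records of height $0$ at the points $\sum_{i\in U}w_i$ with $|U|\le2$, including $U=\emptyset$.
\end{lemma}
\begin{proof}
Split an index set $U$ into three parts $U_1,U_2,U_3$, possibly empty, whose sizes differ by at most one. Its six children are the sets $U_i$ and $U\setminus U_i$. Each child $U'$ has $|U'|\le\lceil2|U|/3\rceil$, and hence $|U'|-2\le\frac23(|U|-2)$. Starting from $\{1,\dots,K\}$, after $Y$ generations we have $6^Y$ sets, each of size at most two. Apply Lemma~\ref{lem:step} from the leaves to the root. The record at the root contains $V_Y$, which determines $\theta$ linearly.
\end{proof}

The records of height $0$ must also be computed efficiently. Direct summation is too expensive, so we use duplication.

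\begin{lemma}[Initial records]\label{lem:initial}
There is a circuit of depth $O(\log(2mr))$ and width $2^{O(rY)}m^2$ that computes a record of height $0$ at $z=(z_1,\dots,z_r)$ from the $2r$ numbers $e^{\pm z_i}$.
\end{lemma}
\begin{proof}
The set $I_{2Y}$ is the group $\Z^r/2^{4Y}\Z^r$. Let $\theta_a^{(h)}$ denote the series~\eqref{eq:theta} with $t^{2^h}$ in place of $t$ and $2^hQ$ in place of $Q$. For $a\in I_{2Y}$, let $\bar a$ be the coset of $2\Z^r$ containing $a$. In $\R[[t]]$ we have
\begin{equation}\label{eq:dup}
\sum_{\substack{c,c'\in I_{2Y}\\c+c'=a}}\theta_c^{(h+1)}(z)\,\theta_{c'}^{(h+1)}(z)=\theta_a^{(h)}(z)\,\theta_{\bar a}^{(h)}(0).
\end{equation}
Indeed, $(j,j')\mapsto(j+j',j-j')$ is a bijection from the pairs with $j+j'\in a$ onto $a\times\bar a$, and both $|\cdot|^2$ and $Q$ satisfy the parallelogram law.

The constant series $\theta_{\bar a}^{(h)}(0)$ has nonnegative coefficients. Its lowest term has degree $2^h$ times the number of odd coordinates of $\bar a$, which is at most $2^hr$. Put
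\[
M_h=m+1+r(2^h-1),\qquad\text{so that}\qquad M_{h+1}=M_h+2^hr.
\]
By~\eqref{eq:dup}, the series $\theta_a^{(h)}(z)$ modulo $t^{M_h}$ is a fixed linear function of the left-hand side modulo $t^{M_{h+1}}$. One layer therefore passes from $h+1$ to $h$.

Start at $h_0=\lceil\log(m+1)\rceil$. Since $M_{h_0}\le2^{h_0}(r+1)$, only lattice points with $|j|^2\le r$ contribute modulo $t^{M_{h_0}}$. Their number is at most $e^r\sum_je^{-|j|^2}\le(2e)^r$. For each of them, $e^{\langle j,z\rangle}$ is a product of at most $r$ inputs. After computing these products, we descend in $h_0$ layers to $V_{2Y}(z)$. Each layer has $2^{O(rY)}M_{h_0}^2=2^{O(rY)}m^2$ gates.

Finally, write $\theta(z)=1-\gamma$ with $\gamma\in tR$. Then $1/\theta(z)=\prod_{i<h_0}(1+\gamma^{2^i})$ in $R$, which takes $O(h_0)$ more layers.
\end{proof}

\subsubsection{The Decoder}
\begin{proposition}\label{prop:decoder}
Let $E,T,r,b$ be positive integers with $r\le2^b$, and put $Y=\lceil\log_{3/2}(2Tr)\rceil$. There are numbers $x_\omega>0$, indexed by $\omega\in\{0,1\}^{ETrb}$, and a circuit of
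\[
\text{depth }O\bigl(E(rb+TY)\bigr)\qquad\text{and width }E\,2^{O(rY+b)},
\]
that outputs $\omega$ on the input $(x_\omega,1/x_\omega)$. On these inputs, the circuit uses only products and comparisons with margin $1/4$.
\end{proposition}
\begin{proof}
\emph{Step 1: encoding.} Put
\[
B=2^b,\quad P=4B^2,\quad v=(1,P,\dots,P^{r-1}),\quad\lambda=2^{2Y},\quad m=\lambda^2rB^2,
\]
and let $\mathcal B=\{\nu\in\Z^r:|\nu|^2\le rB^2\}$. The coordinates of points of $\mathcal B$ are at most $B^2$ in absolute value. Hence the integer $[\nu]=\langle v,\nu\rangle$ determines $\nu\in\mathcal B$.

Regard $\omega$ as a list of digit vectors $\nu^\tau\in\{0,\dots,B-1\}^r\subset\mathcal B$, for $1\le\tau\le ET$. Then $0\le[\nu^\tau]<P^r$. Let $\eta_\tau=\eta\,(8P^r)^{-\tau}$, with $\eta$ so large that
\begin{equation}\label{eq:eta}
|\mathcal B|\exp(2B^2-\eta_\tau/2)\le\tfrac1{10}\qquad(1\le\tau\le ET).
\end{equation}
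Define
\[
\zeta_\tau=\frac2\lambda\sum_{\tau'=\tau}^{ET}\eta_{\tau'}[\nu^{\tau'}],\qquad x_\omega=e^{\zeta_1}.
\]
Summing a geometric series gives $\lambda\zeta_\tau=2\eta_\tau([\nu^\tau]+\delta)$ with $0\le\delta\le1/4$.

\emph{Step 2: reading $r$ digits at once.} In stage $\tau$ we use the quadratic form $Q_\tau(j)=\eta_\tau\langle v,j\rangle^2/\lambda^2$. Let $F_\tau(z)$ be the sum of the $m+1$ coefficients of the corresponding $\theta(z)\in R$. Substituting $j=\lambda\nu$ gives
\[
F_\tau(z)=\sum_{\nu\in\mathcal B}\exp\bigl(-\eta_\tau[\nu]^2+\lambda\langle\nu,z\rangle\bigr).
\]
Let $e_1,\dots,e_r$ be the standard basis, and set $e_0=0$ and $\nu_0=0$. Put
\[
F_{\tau,i}=F_\tau(\zeta_\tau v+e_i/\lambda)=\sum_{\nu\in\mathcal B}\exp\bigl(-\eta_\tau[\nu]^2+2\eta_\tau[\nu]([\nu^\tau]+\delta)+\nu_i\bigr),\qquad0\le i\le r.
\]
The term $\nu=\nu^\tau$ equals $Ae^{\nu_i^\tau}$, where $A=\exp(\eta_\tau[\nu^\tau]([\nu^\tau]+2\delta))\ge1$. For any other $\nu$, the integer $\Delta=[\nu]-[\nu^\tau]$ is nonzero. The ratio of its term to the main term is
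\[
\exp\bigl(-\eta_\tau(\Delta^2-2\Delta\delta)+\nu_i-\nu_i^\tau\bigr)\le\exp(2B^2-\eta_\tau/2).
\]
By~\eqref{eq:eta}, $Ae^{\nu_i^\tau}\le F_{\tau,i}\le1.1\,Ae^{\nu_i^\tau}$. It follows that, for $1\le i\le r$ and $0\le l\le B$,
\[
F_{\tau,i}-e^{l-1/2}F_{\tau,0}\ \begin{cases}\ge1/4,&\nu_i^\tau\ge l,\\ \le-1/4,&\nu_i^\tau<l.\end{cases}
\]
Given $F_{\tau,0},\dots,F_{\tau,r}$, one layer of comparisons therefore yields all the indicators $\one\{\nu_i^\tau=l\}$. The bits of $\nu^\tau$ are linear in these indicators.

\emph{Step 3: preparing a round.} Group the stages into $E$ rounds of $T$ stages. A round that starts at stage $\tau_0$ receives $x^{\pm1}=e^{\pm\zeta_{\tau_0}}$. For a stage $\tau$ of this round,
\begin{equation}\label{eq:pieces}
\zeta_\tau v+\frac{e_i}\lambda=\Bigl(\zeta_{\tau_0}v+\frac{e_i}\lambda\Bigr)+\sum_{\tau_0\le\tau'<\tau}\ \sum_{i'=1}^rw_{\tau',i'},\qquad w_{\tau',i'}=-\frac2\lambda\eta_{\tau'}P^{i'-1}\nu^{\tau'}_{i'}\,v.
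\end{equation}
There are at most $Tr\le(3/2)^Y$ summands. We call the first one the \emph{base}. Every other summand is a \emph{piece}: it takes one of $B$ values fixed in advance, and a single digit determines which.

At the start of the round, compute $x^{\pm P^{i'-1}}$ for $1\le i'\le r$ by $O(rb)$ squarings. Then apply Lemma~\ref{lem:initial} in parallel, for every stage $\tau$ of the round and every $0\le i\le r$, with the form $Q_\tau$. Apply it at the base, and at the base plus each possible value of each piece. This is possible because, at each such point $z$, the numbers $e^{\pm z_{i'}}$ are constant multiples of $x^{\pm P^{i'-1}}$. There are $O(T^2r^2B)$ records in all, and we carry them through the round. Since $\log(2mr)=O(Y+b)$, the preparation has depth $O(rb+Y)$.

\emph{Step 4: running a round.} When stage $\tau$ begins, the indicators of all earlier digits are known. We need records of height $0$ at all sums of at most two summands in~\eqref{eq:pieces}. If such a sum contains the base, its record is selected from those of Step~3, by multiplying with indicators and adding. Otherwise its record is one of at most $B^2$ constants, and is selected by products of two indicators. Both selections have constant depth. Lemma~\ref{lem:sum} now gives $F_{\tau,0},\dots,F_{\tau,r}$ in depth $O(Y)$, and Step~2 gives $\nu^\tau$.

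After the $T$ stages, we obtain $e^{\pm\zeta_{\tau_0+T}}$ by multiplying $x^{\pm1}$ by $Tr$ constants selected by the digits. This takes depth $O(Y)$.

Each round thus has depth $O(rb+TY)$. Since $Tr=2^{O(Y)}$ and $m=2^{O(Y+b)}$, it has width $2^{O(rY+b)}$. Carrying the bits found in earlier rounds needs at most $ETrb$ further nodes per layer.
\end{proof}

\subsubsection{Storing a Table}
The following form of the memory allows entries that are bounded only on average. This will be needed for $p<\infty$.

\begin{proposition}\label{prop:memory}
Let $S$ be sufficiently large and $\log S\le L\le S^{1/4}$. Let $a_0,\dots,a_{N-1}$ be integers with $\sum_i|a_i|\le A$. There is a circuit with one input, of depth $O(L)$ and size
\[
O\Bigl(\frac{N+A}{\kappa(L,S)}+S^{9/10}\Bigr),
\]
whose output equals $a_i$ on $[i-\frac14,i+\frac14]$ for each $i$. Its wiring depends only on $N,A,L,S$. On these inputs it uses only products and comparisons with margin $1/4$.
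\end{proposition}
\begin{proof}
\emph{Choice of decoder.} For a small constant $\gamma>0$, apply Proposition~\ref{prop:decoder} with
\[
b=\lfloor\gamma\log S\rfloor,\quad r=\Bigl\lceil\frac{\gamma\Lambda}{\log S}\Bigr\rceil,\quad T=\Bigl\lceil\frac\Lambda{\log\Lambda}\Bigr\rceil,\quad E=\Bigl\lfloor\frac L\Lambda\Bigr\rfloor.
\]
Since $\log S\le\Lambda\le L_*$, we have $r\le2^b$, $\log\Lambda\asymp\log\log S$ and $Y=O(\log\log S)$. Hence $rb\asymp\Lambda$ and $TY=O(\Lambda)$, so the depth is $O(L)$. Also
\[
rY+b=O(\gamma\log S+\log\log S),
\]
with a constant independent of $\gamma$. Fix $\gamma$ so that the width is at most $LS^{1/20}$ for large $S$. The size is then $O(L^3S^{1/10})=O(S^{9/10})$. The word length is $W=ETrb\asymp\kappa$.

\emph{Blocks.} By treating positive and negative parts separately, assume $a_i\ge0$. Scan the table from left to right and cut it into blocks. The first entry of a block is its \emph{head}. Further entries are added as long as the sum of $a_i+1$ over the non-head entries is at most $W$. For every block except the last, this sum exceeds $W$ once the next head is included. These sets of entries are disjoint, so there are at most $M=1+(N+A)/W$ blocks.

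Encode each non-head entry $a_i$ by a one followed by $a_i$ zeros. Concatenate these codes within a block, and pad with ones to obtain a word $\omega\in\{0,1\}^W$. If the block starts at $i_0$ and contains $i$, then
\begin{equation}\label{eq:unary}
a_i=a_{i_0}\one\{i=i_0\}+\sum_{l=1}^W(1-\omega_l)\,\one\{\omega_1+\dots+\omega_l=i-i_0\}.
\end{equation}
For each block we store the four numbers $i_0,a_{i_0},x_\omega,1/x_\omega$.

\emph{Retrieval.} Arrange the blocks, row by row, in a square array of side $\lceil\sqrt M\rceil$. Fill unused places with dummy blocks starting at $N$. Let the input be $u$, with $|u-i|\le1/4$. Compare $u+1/2$ with the first starting index of each row. Differences of consecutive results give the indicator of the row containing $i$. A linear map with $O(M)$ coefficients then returns the stored numbers of all blocks in this row. A second layer of comparisons gives the indicator of the correct column, and products select its four numbers.

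The decoder returns $\omega$. We evaluate~\eqref{eq:unary} in constant depth and size $O(W^2)=O(S^{9/10})$. Each indicator there is a difference of two comparisons with half-integer thresholds, so $u$ may be used in place of $i$. Only the coefficients holding the stored numbers depend on the table.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vc}]
For (i), take $N=A=\lfloor S\kappa\rfloor$. Given signs $a_i\in\{-1,1\}$, let $h$ be the function computed in Proposition~\ref{prop:memory}, and put $g(x)=x^\alpha h(x_1)$. Since $h$ is constant near each $i$, we have $\partial^\alpha g(i,0,\dots,0)=\alpha!\,a_i$. By Lemma~\ref{lem:sim}, all these functions are realized by one architecture of depth at most $CL$ with at most $CS$ parameters, for some constant $C\ge2$.

Now apply this construction with $\lfloor L/C\rfloor$ and $\lfloor S/C\rfloor$ in place of $L$ and $S$. If $C_0$ is large enough, then $C_0\log S\le L\le S^{1/4}$ forces $S$ to be large, and the new pair satisfies the hypotheses of Proposition~\ref{prop:memory}. The quantity $S\kappa$ changes by a constant factor. This proves (i).

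Part (ii) is Lemma~\ref{lem:count} with $q=1$.
\end{proof}

\subsection{Upper Bounds}
We expand the target in splines on successive dyadic grids, with integer coefficients that are bounded on average. Each grid is stored in its own table, and the table sizes form a geometric series. Related multiscale encodings for $\ReLU$ networks appear in~\cite{Siegel}. Here the splines are evaluated exactly, which gives control of the derivatives.

\subsubsection{Approximation on a Cube}
Put $\varrho=\max\{n,k\}$. Let $\phi_1$ be the cardinal B-spline of degree $\varrho$, supported on $[0,\varrho+1]$, and let $\phi$ be its $d$-fold tensor product. Write $\phi_{\ell,j}(x)=\phi(2^\ell x-j)$. The function $\phi_1$ is a linear combination of translates of $\sigma_\varrho$, so it has a circuit of constant size.

\begin{lemma}\label{lem:level}
Fix a cube $\Omega\subset\R^d$, and let $L,S$ be as in Proposition~\ref{prop:memory}. Let $0\le\ell=O(\log S)$. Suppose that the integers $a_j$ satisfy $\sum_j|a_j|=O(2^{\ell d})$ and vanish unless $\operatorname{supp}\phi_{\ell,j}\subset\Omega$. Then $\sum_ja_j\phi_{\ell,j}$ is computed exactly on $\Omega$ by a circuit of depth $O(L)$ and size $O(2^{\ell d}/\kappa+S^{9/10})$.
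\end{lemma}
\begin{proof}
Let $\mu=8(\varrho+1)$, and treat each of the $\mu^d$ residue classes of $j$ modulo $\mu$ separately. After an affine change of variables, we must compute
\begin{equation}\label{eq:class}
\sum_{i\in\Z^d}a'_i\prod_{l=1}^d\beta(u_l-i_l),\qquad\beta(u)=\phi_1(\mu u),
\end{equation}
for $u\in[0,2^\Gamma-1]^d$, where $\Gamma=\ell+O(1)$. The function $\beta$ is supported on $[0,1/8]$.

Let $\{u\}$ denote the fractional part of a real number $u$. Binary search with $\Gamma$ successive comparisons gives a circuit $\mathrm{fl}$ with $\mathrm{fl}(u)=\lfloor u\rfloor$ whenever $u\in[0,2^\Gamma)$ and $\{u\}\in[1/16,15/16]$. Put
\[
\iota(u)=\mathrm{fl}(u+\tfrac14),\qquad\iota'(u)=\mathrm{fl}(u+\tfrac34),\qquad\chi(u)=\st_k\bigl(8k(u+\tfrac18)\bigr)-\st_k\bigl(8k(u-\tfrac18)\bigr).
\]
Then $\chi=1$ on $[0,1/8]$ and $\chi=0$ outside $[-1/8,1/4]$. We claim that
\[
\pi(u):=\beta(u-\iota(u))\,\chi(u-\iota'(u))=\sum_{i\in\Z}\beta(u-i)\qquad(0\le u\le2^\Gamma-1).
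\]
If $\{u\}\in[0,1/8]$, then $\iota(u)=\iota'(u)=\lfloor u\rfloor$, and the claim holds. For other $u$, the right-hand side is zero. If $\{u\}\in(11/16,13/16)$, then $\iota'(u)=\lfloor u\rfloor+1$, so the second factor vanishes. In the remaining cases $\iota(u)$ is an integer, so the first factor vanishes.

Store the $a'_i$, $i\in\{0,\dots,2^\Gamma-1\}^d$, in a table by Proposition~\ref{prop:memory}. Query it at the address $\sum_l2^{\Gamma(l-1)}\iota(u_l)$, and multiply the result by $\prod_l\pi(u_l)$. Wherever this product is nonzero, the address is the correct integer. The result is therefore exactly~\eqref{eq:class}.
\end{proof}

\begin{lemma}\label{lem:cube}
Let $L,S$ be as in Proposition~\ref{prop:memory}. Let $F$ be supported in a fixed compact set, with $\|F\|_{W_p^n(\R^d)}\le1$, and let $\Omega$ be a sufficiently large fixed cube. There is a spline $G$, computed exactly on $\Omega$ by a circuit of depth $O(L)$ and size $O(S)$, such that
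\[
\|F-G\|_{W_p^s(\R^d)}\lesssim(S\kappa)^{-(n-s)/d}\qquad(0\le s<n).
\]
\end{lemma}
\begin{proof}
Let $J_\ell$ be the quasi-interpolants of Lemma~\ref{lem:spline}. Set $G_{-1}=0$. Given $G_{\ell-1}$, write $J_\ell F-G_{\ell-1}=\sum_jc_{\ell,j}\phi_{\ell,j}$. Let $a_{\ell,j}$ be $2^{\ell n}c_{\ell,j}$ rounded toward zero, and put
\[
G_\ell=G_{\ell-1}+2^{-\ell n}\sum_ja_{\ell,j}\phi_{\ell,j}.
\]
By Lemma~\ref{lem:spline}(i) and (iii), all the B-splines that occur are supported in one fixed cube, which we take to lie in $\Omega$. The coefficients of $J_\ell F-G_\ell$ are at most $2^{-\ell n}$ in absolute value. Parts (ii) and (iii) of that lemma give
\begin{equation}\label{eq:error}
\|F-G_\ell\|_{W_p^s}\lesssim2^{-\ell(n-s)}\qquad(0\le s<n).
\end{equation}
It follows that $\|J_\ell F-G_{\ell-1}\|_{L_1}\lesssim2^{-\ell n}$. By part (ii), $\sum_j|a_{\ell,j}|\lesssim2^{\ell d}$.

Choose $\ell_*$ with $2^{\ell_*d}\asymp S\kappa$, so that $\ell_*=O(\log S)$, and put $G=G_{\ell_*}$. Evaluate all levels in parallel by Lemma~\ref{lem:level}. The total size is
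\[
O\Bigl(\sum_{\ell\le\ell_*}\bigl(2^{\ell d}/\kappa+S^{9/10}\bigr)\Bigr)=O(S).
\]
The error bound is~\eqref{eq:error}.
\end{proof}

\subsubsection{Approximation on Manifolds}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Normalize so that $\|f\|_{\W_p^n(\M)}=1$. Apply Lemma~\ref{lem:cube} to each $F_i=(\rho_if)\circ\psi_i^{-1}$, with a cube $\Omega$ containing $\psi_i(\M)$, to obtain $G_i$. The function
\[
\chi_i(x)=1-\st_\varrho\Bigl(\varrho\,\frac{|x-m_i|^2-\delta_i^2}{3\delta_i^2}\Bigr)
\]
belongs to $W_\infty^n(\R^D)$, equals $1$ on $B(m_i,\delta_i)$, and vanishes outside $B(m_i,2\delta_i)$. It has a circuit of constant size. Since the maps $\psi_i$ are affine, the function $g=\sum_i\chi_i\cdot(G_i\circ\psi_i)$ is computed on $\M$ by a circuit of depth $O(L)$ and size $O(S)$.

On $\M$ we have $\rho_if=\chi_i\cdot(F_i\circ\psi_i)$, and hence
\[
f-g=\sum_i\chi_i\cdot\bigl((F_i-G_i)\circ\psi_i\bigr).
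\]
Each $\psi_i$ is a smooth chart on a neighborhood of $\M\cap\operatorname{supp}\chi_i$. The product and chain rules therefore give
\[
\|f-g\|_{\W_p^s(\M)}\lesssim\sum_i\|F_i-G_i\|_{W_p^s(\R^d)}\lesssim(S\kappa)^{-(n-s)/d}
\]
for all $s<n$. Finally, apply Lemma~\ref{lem:sim} and rescale $L$ and $S$ by a constant, as in the proof of Theorem~\ref{thm:vc}.
\end{proof}

\subsection{Lower Bounds}
We use the bump functions of~\cite{Yar17} and average over shifts of the grid, in the spirit of~\cite{Achour,Siegel}. Finite differences replace derivatives, so the argument also covers $s\ge k$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix a smooth parametrization $\Phi$ of an open subset of $\M$ by a neighborhood of $[0,1]^d$. Fix $\varphi\in C_c^\infty((0,1)^d)$ with $\varphi(y)=y_1^s/s!$ on $[1/4,3/4]^d$. Let $A$ be a positive integer and $N=A^d$. For signs $\omega_j\in\{-1,1\}$, indexed by $j\in\{0,\dots,A-1\}^d$, define
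\[
f_\omega(\Phi(y))=c_0A^{-n}\sum_j\omega_j\varphi(Ay-j),
\]
and extend by zero. For a small constant $c_0>0$, all these functions have $\|f_\omega\|_{\W_\infty^n(\M)}\le1$.

Let $\Delta$ be the forward difference of order $s$ in the first coordinate, with step $h=1/(4(s+1)A)$. For $\xi\in\Xi=[1/4,1/2]^d$, put $y_j(\xi)=(j+\xi)/A$. Then
\[
\Delta(f_\omega\circ\Phi)(y_j(\xi))=c_0\,\omega_j\,h^sA^{s-n}.
\]
Suppose that every $f_\omega$ has an approximant $g_\omega\in\F_k(L,S)$ with $\|f_\omega-g_\omega\|_{\W_1^s(\M)}\le\varepsilon$. A difference of order $s$ is $h^s$ times an average of translates of $\partial_1^s$. Hence
\[
\frac1N\sum_j\int_\Xi\bigl|\Delta((f_\omega-g_\omega)\circ\Phi)(y_j(\xi))\bigr|\,d\xi\lesssim h^s\varepsilon.
\]
Call $j$ \emph{wrong} if the test $\Delta(g_\omega\circ\Phi)(y_j(\xi))>0$ disagrees with $\omega_j>0$. Averaged over $\xi$ and $\omega$, the fraction of wrong indices is $O(\varepsilon A^{n-s})$. If $\varepsilon\le c_1A^{s-n}$ for a small constant $c_1$, this average is at most $1/8$. By Markov's inequality, there is then a $\xi$ for which at least half of the vectors $\omega$ have at most $N/4$ wrong indices.

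By Hoeffding's inequality, a Hamming ball of radius $N/4$ has at most $2^Ne^{-N/8}$ elements. So the $N$ tests at this $\xi$ have at least $\frac12e^{N/8}$ distinct outcomes on $\F_k(L,S)$. Lemma~\ref{lem:count}, with $\alpha=0$ and $q=s+1$, gives $A^d\le C_1SL(L+\log S)$.

Choose $A$ to be the least integer violating this inequality. Then some $f_\omega$ has no approximant with error at most $c_1A^{s-n}$, and $A^{s-n}\asymp(SL(L+\log S))^{-(n-s)/d}$.
\end{proof}

\appendix
\section*{Appendix}
\section{Notations}
We write $X\lesssim Y$ or $X=O(Y)$ if $X\le CY$, and $X\asymp Y$ if both $X\lesssim Y$ and $Y\lesssim X$. The constants may depend on $k,D,n,p$ and $\M$. They never depend on $L,S$, the target function, the quadratic form $Q$, or the decoder parameters $E,T,r,b,m,Y$. The symbol $\one\{\cdot\}$ is an indicator, $|j|$ is the Euclidean norm of a vector, and $|\alpha|$ is the order of a multi-index.

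\section{Auxiliary Lemmas and Proofs}
\subsection{Counting Sign Patterns}
We use Warren's theorem in the form of~\cite[Theorem 8.3]{AB}. If $M\ge S$, then $M$ polynomials of degree at most $\delta$ in $S$ real variables produce at most $2(2eM\delta/S)^S$ vectors $(\one\{p_i>0\})_{i\le M}$.

\begin{lemma}\label{lem:count}
Let $|\alpha|\le k-1$. Fix $N$ tests of the form $\sum_{j=1}^qc_{ij}\,\partial^\alpha g(x_{ij})>y_i$, for $1\le i\le N$. As $g$ ranges over $\F_k(L,S)$, they have at most
\[
\exp\bigl(O(SL(L+\log(SNq)))\bigr)
\]
distinct outcomes. If there are at least $\frac12e^{N/8}$ outcomes, then $N\lesssim SL(L+\log(Sq))$.
\end{lemma}
\begin{proof}
Neurons with no nonzero outgoing weight can be deleted, so we may assume that every hidden layer has width $S$. There are $\exp(O(S\log(SL)))$ choices for the depth and for $S$ positions containing all nonzero parameters. Fix one choice, so that the parameters range over $\R^S$.

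For a pre-activation $A$, each derivative of $\sigma_k(A)$ of order at most $k-1$ equals $\one\{A>0\}$ times a polynomial of degree $k$ in $A$ and its derivatives. Fix the signs of all pre-activations in the layers before layer $l$, at all the points $x_{ij}$. By induction, the pre-activations of layer $l$ at these points, and their derivatives of order at most $k-1$, are then fixed polynomials in the parameters, of degree at most $1+k+\dots+k^{l-1}\le k^l$.

Each layer involves at most $SNq$ polynomials. By Warren's theorem, it multiplies the number of sign patterns by at most $2(2eNqk^{L+1})^S$. The same bound applies to the final tests. Multiplying these factors, of which there are at most $L+1$, proves the first assertion.

For the second, take logarithms. With $X=CSL$ we obtain $N\le X(L+\log(Sq))+X\log N$. Now use $X\log N\le N/2+O(X\log X)$ and $\log X\lesssim L+\log S$.
\end{proof}

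\subsection{Tensor Product Splines}
The following facts are standard. For B-spline bases and local quasi-interpolants, see~\cite[Chapters 4 and 12]{Schumaker}. The estimate in (iii) follows from local polynomial reproduction and the Bramble--Hilbert lemma~\cite[Lemma 4.3.8]{BS}.

\begin{lemma}\label{lem:spline}
Let $\varrho\ge n$, $\ell\ge0$ and $1\le p\le\infty$.
\begin{enumerate}[(i)]
\item Each $\phi_{\ell,j}$ is a linear combination of those $\phi_{\ell+1,j'}$ whose supports lie in its own.
\item For finite sums $G=\sum_jc_j\phi_{\ell,j}$, we have $\|G\|_{L_1}\asymp2^{-\ell d}\sum_j|c_j|$, and $\|G\|_{W_\infty^s}\lesssim2^{\ell s}\max_j|c_j|$ for $s\le n$.
\item For compactly supported $F\in W_p^n(\R^d)$ there is a linear combination $J_\ell F$ of B-splines $\phi_{\ell,j}$, all supported within distance $O(2^{-\ell})$ of $\operatorname{supp}F$, such that $\|F-J_\ell F\|_{W_p^s}\lesssim2^{-\ell(n-s)}\|F\|_{W_p^n}$ for $0\le s<n$.
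\end{enumerate}
\end{lemma}

\subsection{Other Piecewise Polynomial Activations}
\begin{lemma}\label{lem:general}
Let $\sigma$ be given by polynomials on finitely many nondegenerate intervals that partition $\R$. Suppose that their maximal degree is $k\ge2$, and that two adjacent intervals carry different polynomials. Then Theorem~\ref{thm:vc}(i) with $\alpha=0$ holds for networks with activation $\sigma$, with constants depending on $\sigma$ and $D$.
\end{lemma}
\begin{proof}
The shattering argument involves finitely many inputs and tables. It therefore suffices to implement products, and comparisons with margin $1/4$, exactly for bounded arguments, using $O(1)$ neurons in one layer.

Let $u_1$ be interior to a piece of degree $k$. For small $\delta>0$, the functions $\sigma(u_1+\delta(u+i))$, $0\le i\le k$, agree on any prescribed bounded range with $k+1$ translates of a polynomial of degree $k$. They span all polynomials of degree at most $k$ on that range. This gives products.

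Let $u_0$ separate two different pieces $p_-$ and $p_+$. For small $\delta$ and bounded $u\ne0$,
\[
\sigma(u_0+\delta u)-p_-(u_0+\delta u)=\widetilde p(u)\,\one\{u>0\},
\]
where $\widetilde p$ is a nonzero polynomial of degree $k'\le k$. The left-hand side is implementable by the preceding paragraph. Its difference of order $k'$, with step $1/(8k)$, is a nonzero constant times $\one\{u>0\}$ for $|u|\ge1/4$. This gives comparisons.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Achour} E.~M. Achour, A.~Foucault, S.~Gerchinovitz and F.~Malgouyres. A general approximation lower bound in $L^p$ norm, with applications to feed-forward neural networks. \emph{NeurIPS}, 2022.
\bibitem{AB} M.~Anthony and P.~L. Bartlett. \emph{Neural Network Learning: Theoretical Foundations}. Cambridge University Press, 1999.
\bibitem{BHLM} P.~L. Bartlett, N.~Harvey, C.~Liaw and A.~Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{J. Mach. Learn. Res.} 20(63), 2019.
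\bibitem{BMM} P.~L. Bartlett, V.~Maiorov and R.~Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. \emph{Neural Computation} 10:2159--2173, 1998.
\bibitem{Behrend} F.~A. Behrend. On sets of integers which contain no three terms in arithmetical progression. \emph{Proc. Natl. Acad. Sci. USA} 32:331--332, 1946.
\bibitem{Belomestny} D.~Belomestny, A.~Naumov, N.~Puchkin and S.~Samsonov. Simultaneous approximation of a smooth function and its derivatives by deep neural networks with piecewise-polynomial activations. \emph{Neural Networks} 161, 2023.
\bibitem{BS} S.~C. Brenner and L.~R. Scott. \emph{The Mathematical Theory of Finite Element Methods}, 3rd ed. Springer, 2008.
\bibitem{Chen} M.~Chen, H.~Jiang, W.~Liao and T.~Zhao. Efficient approximation of deep ReLU networks for functions on low dimensional manifolds. \emph{NeurIPS}, 2019.
\bibitem{EK} N.~D. Elkies and J.~Kieffer. Fast evaluation of Riemann theta functions in any dimension. arXiv:2505.22382, 2025.
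\bibitem{Frijio} D.~Frijio. A disproof of the $\tau$-conjecture for Newton polygons. arXiv:2612.49731, 2026.
\bibitem{KPTT} P.~Koiran, N.~Portier, S.~Tavenas and S.~Thomass\'e. A $\tau$-conjecture for Newton polygons. \emph{Found. Comput. Math.} 15:185--197, 2015.
\bibitem{Labrande} H.~Labrande. Computing Jacobi's $\theta$ in quasi-linear time. arXiv:1511.04248, 2015.
\bibitem{LSYZ} J.~Lu, Z.~Shen, H.~Yang and S.~Zhang. Deep network approximation for smooth functions. \emph{SIAM J. Math. Anal.} 53, 2021.
\bibitem{Mumford} D.~Mumford. \emph{Tata Lectures on Theta I}. Birkh\"auser, 1983.
\bibitem{Nagler} T.~Nagler. Optimal approximation of smooth functions by ReLU neural networks. arXiv:2610.22693, 2026.
\bibitem{NL} T.~Nagler and S.~Langer. Optimal neural network approximation of smooth compositional functions on sets with low intrinsic dimension. arXiv:2602.03539, 2026.
\bibitem{SH} J.~Schmidt-Hieber. Deep ReLU network approximation of functions on a manifold. arXiv:1908.00695, 2019.
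\bibitem{Schumaker} L.~L. Schumaker. \emph{Spline Functions: Basic Theory}, 3rd ed. Cambridge University Press, 2007.
\bibitem{SYZ} Z.~Shen, H.~Yang and S.~Zhang. Optimal approximation rate of ReLU networks in terms of width and depth. \emph{J. Math. Pures Appl.} 157, 2022.
\bibitem{Siegel} J.~W. Siegel. Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces. \emph{J. Mach. Learn. Res.} 24, 2023.
\bibitem{Stange} K.~Stange. Elliptic nets and elliptic curves. \emph{Algebra \& Number Theory} 5, 2011.
\bibitem{YYX} Y.~Yang, H.~Yang and Y.~Xiang. Nearly optimal VC-dimension and pseudo-dimension bounds for deep neural network derivatives. \emph{NeurIPS}, 2023.
\bibitem{Yar17} D.~Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Networks} 94, 2017.
\bibitem{Yar18} D.~Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. \emph{COLT}, 2018.
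\bibitem{ZS} H.~Zhou and L.~Shi. Expressive power of deep networks on manifolds: simultaneous approximation. arXiv:2509.09362, 2025.
\end{thebibliography}
\end{document}
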